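# Optimal Combination of Powered Subset Posteriors in Distributed Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer (D&C) samplers split $n$ observations into $k$ subsets, make $T$ draws on each subset with the likelihood raised to the power $k$, and combine the draws once. Shyamalkumar and Srivastava proved that their combination is within $o(n^{-1/2})$ of the full posterior in Wasserstein distance, provided that $k$ is bounded and all the posteriors lie in one location-scatter family. We make two contributions. First, we remove both conditions, show that their combination has error of order $k/n$, and determine up to constants the minimax error of combining the same draws. An error of $o(n^{-1/2})$ requires $T\gg k$ once $k$ reaches $n^{1/2}$, requires $T\gg k^2$ once $k$ reaches $n^{2/3}$, and so on, and these numbers of draws suffice. Second, we remove this barrier by randomizing the subset priors. The resulting one-round algorithm needs only polylogarithmically many draws per subset and attains the optimal error $(nkT)^{-1/2}$, which is the Monte Carlo error of $kT$ exact draws from the full posterior. For analytic likelihoods on a cube, this rate holds up to logarithms for every $k\le n$ and every partition of the data.

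## 1 Introduction

Posterior sampling in a generalized linear model (GLM) becomes expensive when each iteration visits all $n$ observations. D&C methods run an existing sampler on $k$ subsets of size $m=n/k$ and merge the output. The merging step sees only parameter draws, so one implementation serves every model. The full posterior has spread $n^{-1/2}$, and a combination is useful only if its error is smaller than this. We study how small the error can be for given $n$, $k$, and number of draws $T$ per subset.

Earlier methods fall into three groups. The first sends information about the likelihood itself, such as gradients (Jordan et al., 2019) or polynomial approximations (Huggins et al., 2017). The second combines draws from unpowered subset posteriors by weighted averaging (Scott et al., 2016), density estimation (Neiswanger et al., 2014), diffusion models (Trojan et al., 2024), or regression (Carlotti et al., 2026). For example, Neiswanger et al. obtain a nonparametric rate in $T$, with constants whose dependence on $n$ and $k$ is not tracked.

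The third group raises each subset likelihood to the power $k$, so that every draw is on the scale of the full posterior (Minsker et al., 2014; Srivastava et al., 2018; Wang and Srivastava, 2021; Vyner et al., 2022). For scalar functionals, Li et al. (2017) prove an error of $o(m^{-1/2})$, which improves to $o(n^{-1/2})$ if the maximum likelihood estimator is unbiased. Recentering the subset draws gives error of order $1/m$ (Xue and Liang, 2019). This leads to the restriction $k=o(\sqrt n)$, familiar from the averaging of point estimators (Zhang et al., 2013; Rosenblatt and Nadler, 2016).

Our starting point is Shyamalkumar and Srivastava (2019), abbreviated SS, who recenter and rescale the draws using a Wasserstein barycenter. Their Theorem 1 gives error $o(n^{-1/2})$ for bounded $k$ under an exact location-scatter assumption, and their Monte Carlo analysis requires $T\gg n^2$. We first find the sharp rate for their combination without that assumption (Theorem 1). Our main results are the minimax rate over all combinations of their draws (Theorem 2) and an optimal algorithm that keeps the powered likelihood but randomizes the prior (Theorems 3 and 4). None of the upper bounds requires a correctly specified model.

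## 2 Distributed Bayesian inference with a powered likelihood

### 2.1 First step: Partition of the data

Let $z_1,\dots,z_n$ be the observations, $\ell(\theta,z)$ the log likelihood of one observation, and $\pi$ the prior density of $\theta\in\mathbb R^p$, where $p$ is fixed. Split the indices into disjoint sets $\mathcal D_1,\dots,\mathcal D_k$ of size $m$, and define
$$
G_j(\theta)=\frac1m\sum_{i\in\mathcal D_j}\ell(\theta,z_i)+\frac1n\log\pi(\theta),\qquad G=\frac1k\sum_{j=1}^kG_j .
$$
The full posterior $\Pi$ has density proportional to $e^{nG}$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $W_2$ for the Wasserstein distance of order 2.

### 2.2 Second step: Sampling with and without anchors

The powered subset posterior $\Pi_j$ used by SS has density proportional to $e^{nG_j}$. Given an *anchor* $x\in\mathbb R^p$ and a *stiffness* $L\ge0$, we also define
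$$
\Pi_{j,x}(d\theta)\propto\exp\{nG_j(\theta)-nL\|\theta-x\|^2/2\}\,d\theta. \tag{1}
$$
This changes only the prior, and $L=0$ recovers $\Pi_j$.

The motivation is that $\Pi_j$ has width $n^{-1/2}$ but lies about $m^{-1/2}$ away from $\Pi$. Its draws therefore describe $G_j$ in the wrong region. Random anchors spread the draws over the right region, and each draw then reports a gradient through $L(\theta-x)\approx\nabla G_j(\theta)$. The Gaussian factor in (1) appears in the samplers of Wang and Dunson (2013) and Rendell et al. (2021), where it couples the subsets through a shared variable. Our anchors are generated separately on each subset, without communication.

### 2.3 Third step: Combination by score matching

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $\Pi_j$, and put $d_B(A,B)=W_2\{\mathcal N(0,A),\mathcal N(0,B)\}$. Let $\bar\mu=k^{-1}\sum_j\mu_j$, and let $\bar\Sigma$ minimize $\sum_jd_B^2(\cdot,\Sigma_j)$. The combined posterior $\overline\Pi$ of SS is the equal mixture over $j$ of the laws of
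$$
\bar\mu+\bar\Sigma^{1/2}\Sigma_j^{-1/2}(\theta-\mu_j),\qquad\theta\sim\Pi_j .
$$
We also use a Gaussian variant $\widetilde\Pi=\mathcal N(\hat\mu,\hat S)$. Here $\hat\mu$ is the mean of all $kT$ draws and $\hat S$ is the average of the $k$ unbiased sample covariance matrices.

Our new combination fits a polynomial to each $G_j$. Let $\mathsf L_0,\mathsf L_1,\dots$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$. For multi-indices $a$ with $1\le|a|\le d$, set
$$
\lambda_a=\sum_{i=1}^p a_i(a_i+1),\qquad \phi_a(u)=\lambda_a^{-1/2}\prod_{i=1}^p\mathsf L_{a_i}(u_i).
$$
Write $\phi=(\phi_a)_a$, $\psi=(\lambda_a\phi_a)_a$, $J=(\partial_i\phi_a)_{i,a}$, and $D(u)=\operatorname{diag}(1-u_i^2)$. Let $1/\tau$ be the maximum over $[-1,1]^p$ of the largest eigenvalue of $J^\top DJ$.

> **Algorithm 1.**
>
> **INPUT** Degree $d$, half-width $h$, stiffness $L$, and $N=\lfloor T/3\rfloor$.
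>
> **DO** in parallel for $j=1,\dots,k$:
>
> 1. Let $c_j$ be the coordinatewise median of $N$ draws from $\Pi_j$, and let $B_j=c_j+h[-1,1]^p$.
> 2. For $t=1,\dots,2N$, draw $x_t\sim\mathcal N(c_j,h^2I)$ and $\theta_t\sim\Pi_{j,x_t}$. If $\theta_t\notin B_j$, set $A_t=0$ and $b_t=0$. Otherwise, evaluating at $u=(\theta_t-c_j)/h$, set
> $$A_t=J^\top DJ,\qquad b_t=LJ^\top D(\theta_t-x_t)+\psi/(nh).$$
> 3. Starting from $\eta_0=0$, compute $\eta_t=\eta_{t-1}-\tau(A_t\eta_{t-1}-b_t)$. Set
> $$\hat\eta_j=\frac1N\sum_{t=N+1}^{2N}\eta_t,\qquad \hat G_j(\theta)=h\,\hat\eta_j^\top\phi\{(\theta-c_j)/h\}.$$
>
> **RETURN** the distribution $\widehat\Pi$ with density proportional to $e^{n\hat G}$ on $U$, where $\hat G=k^{-1}\sum_j\hat G_j$ and $U$ is the ball with center $k^{-1}\sum_jc_j$ and radius $m^{-1/2}\log m$.

We use three versions.

| Version | $L$ | $h$ | Other choices |
|---|---|---|---|
| Plain | $0$ | $n^{-1/2}$ | $d$ bounded; the draws are those of SS |
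| Local | $1$ | $m^{-1/2}$ | $d$ bounded |
| Global | $\log^3n$ | $1$ | $d=\lceil\log^2n\rceil$, $c_j=0$, $U=[-1,1]^p$ |

Steps 2 and 3 apply averaged stochastic approximation (Polyak and Juditsky, 1992; Bach and Moulines, 2013) to a weighted score matching equation (Hyvärinen, 2005, 2007). The recursion is linear, so its expectation approaches the population solution geometrically. This matters because averaging over subsets reduces variance but does not reduce bias. Sampling from $\widehat\Pi$ requires no access to the data.

## 3 Illustrative examples

A *rule* is any map, possibly randomized, from the draws and their anchors to a distribution $\check\Pi$. It may depend on $n,k,T$, but it has no other access to the data or the likelihood.

### 3.1 Gamma regression with an intercept

Let $y_i$ be independent gamma variables with known shape $v\ge1$ and mean $e^{\theta/\sqrt v}$. Take a flat prior and true value $\theta=0$. If $\bar y_j$ is the mean of subset $j$, then $\Pi_j$ is the law of
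$$
\sqrt v\log\bar y_j-\sqrt v\log X,\qquad X\sim\text{Gamma}(nv,\text{rate }nv). \tag{2}
$$
The full posterior has the same form, with the overall mean $\bar y$ in place of $\bar y_j$. The location-scatter assumption of SS thus holds exactly. Even so, their conclusion fails for large $k$, and changing the rule does not repair it.

**Proposition 1.** *Let $k\ge2$ and let $m$ be sufficiently large.*

*(a) If $v=1$, then for every $\epsilon>0$ there is $c>0$ such that $W_2(\Pi,\overline\Pi)\ge ck/n$ with probability at least $1-\epsilon$.*

*(b) For every $T$ there are a shape $v$ and a distribution $P'$, with each moment bounded uniformly in $n,k,T$, for which the following holds. Every rule has*
$$
W_2(\Pi,\check\Pi)\ge c\{m(m+T)\}^{-1/2}
$$
*with probability at least $1/5$, either in the gamma model or in the $\mathcal N(\theta,1)$ model with a flat prior fitted to independent data from $P'$. Here $c>0$ is universal and the draws are unanchored.*

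In particular, no rule has error $o(n^{-1/2})$ in both models when $k\ge\sqrt n$ and $T=O(k)$.

### 3.2 Logistic regression

Suppose that $y_i$ is binomial with $s_i$ trials and the prior is $\mathcal N(\mu_0,\Sigma_0)$. Then (1) is an ordinary logistic regression posterior with $ky_i$ successes in $ks_i$ trials. Its prior is Gaussian with precision $\Omega=\Sigma_0^{-1}+nLI$ and mean $\Omega^{-1}(\Sigma_0^{-1}\mu_0+nLx)$. The local version can therefore be run with an existing sampler, such as that of Polson et al. (2013), by changing only the prior mean between anchored draws.

## 4 Theoretical Properties

We condition on the data and write $Q$ for probability over the draws. The draws are taken to be exact and independent given their targets. By coupling, the $O_Q$ bounds persist if each draw, given the past, is within total variation $o\{1/(kT)\}$ of its target.

Fix an integer $s\ge3$ and constants $\delta,K>0$.

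1. $G$ has a stationary point $\hat\theta$. On the closed ball $V$ of radius $2\delta$ about $\hat\theta$, every $G_j$ is $C^s$, with $\|\nabla^rG_j\|\le K$ for $2\le r\le s$ and $-\nabla^2G_j\succeq I/K$.
2. Every $G_j$ has a stationary point $\hat\theta_j$ within $\delta$ of $\hat\theta$. With $H_j=-\nabla^2G_j(\hat\theta_j)$ and $H=-\nabla^2G(\hat\theta)$, the numbers
$$\xi_j=1+\sqrt m\,(\|\hat\theta_j-\hat\theta\|+\|H_j-H\|)$$
satisfy $k^{-1}\sum_j\xi_j^{2s}\le K$.
3. $\int_{V^c}\|\theta-\hat\theta\|^4d\nu\le Ke^{-n/K}$ for $\nu\in\{\Pi,\Pi_1,\dots,\Pi_k\}$.

For the global version we use the next two assumptions instead. They require no similarity between the subsets.

4. The parameter space is $\Theta=[-1,1]^p$. Every $G_j$ extends holomorphically to the $\delta$-neighborhood of $\Theta$ in $\mathbb C^p$, with $|G_j|\le\log^2n$ there.
5. $G$ has a maximizer $\hat\theta$ whose closed $2\delta$-ball $V$ lies in $\Theta$. Moreover, $-\nabla^2G\succeq I/K$ on $V$ and $G\le G(\hat\theta)-1/K$ on $\Theta\setminus V$.

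The next proposition turns our conditional upper bounds into bounds in probability over the data.

**Proposition 2.** *Let the $z_i$ be independent and identically distributed. Let $\theta_0$ be an interior point with $E\nabla\ell(\theta_0,z)=0$ and $E\nabla^2\ell(\theta_0,z)\prec0$.*

*(a) Suppose that $\ell(\cdot,z)$ and $\log\pi$ are $C^s$ near $\theta_0$, and that the derivatives of $\ell$ of orders $1,\dots,s$ are bounded there by $M(z)$, where $EM^q<\infty$ for some $q\ge2s$. Let the partition be independent of the data, with $k=o(m^{q/2})$. Assume one of the following:*

- *$\ell(\cdot,z)$ and $\log\pi$ are concave.*
- *$\pi$ is proper with a finite fourth moment. For every $r>0$ there is $\gamma>0$ such that, with probability tending to one, every subset average of $\ell(\theta,z_i)-\ell(\theta_0,z_i)$ is at most $-\gamma$ on $\{\|\theta-\theta_0\|\ge r\}$.*

*Then for every $\epsilon>0$ there are $\delta,K$ such that Assumptions 1–3 hold with probability at least $1-\epsilon$ for large $m$.*

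*(b) Let the parameter space be $\Theta$, and let $\theta_0$ be the unique maximizer of $E\ell(\cdot,z)$. Suppose that $\ell(\cdot,z)$ and $\log\pi$ are holomorphic on a fixed complex neighborhood of $\Theta$, where $|\ell|\le M(z)$ with $M$ sub-exponential. Then, for some $\delta,K$, Assumptions 4 and 5 hold with probability tending to one, simultaneously for all $k$ and all partitions.*

Both parts cover logistic, multinomial-logistic, Poisson, and fixed-dispersion negative binomial regression with bounded nondegenerate predictors and a Gaussian prior, truncated to $\Theta$ in (b). In these models $s$ and $q$ can be arbitrarily large.

We begin with the combination of SS.

**Theorem 1.** *Under Assumptions 1–3, as $m\to\infty$ with $k$ and $T\ge2$ arbitrary,*
$$
W_2(\Pi,\overline\Pi)=O(k/n),\qquad W_2(\Pi,\widetilde\Pi)=O_Q\{(nkT)^{-1/2}+k/n\}.
$$

The conclusion of SS therefore holds for all $k=o(\sqrt n)$, without a location-scatter family. Proposition 1(a) shows that both the rate and this range are sharp.

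We next find the best possible use of the same draws. Let $\mathcal G$ be the class of all $(G_1,\dots,G_k)$ satisfying Assumptions 1–3 with $\delta=1$ and a sufficiently large $K=K(p,s)$. For $kT\le n^{s-2}$, define
$$
R=\begin{cases}(nkT)^{-1/2}+m^{-1},& kT\le n,\\[2pt] k^{(d-1)/2}(nkT)^{-1/2}+m^{-d/2},& n^{d-2}<kT\le n^{d-1},\quad d=3,\dots,s-1.\end{cases} \tag{3}
$$

**Theorem 2.** *Let $n\to\infty$ with $k,T\ge2$, $m\ge\log^2n$ and $kT\le n^{s-2}$. Suppose that $T$ draws are made from each $\Pi_j$.*

*(a) Under Assumptions 1–3, the error $O_Q(R)$ is attained by $\widetilde\Pi$ if $kT\le n$, and otherwise by the plain version of Algorithm 1 with the degree $d$ in (3).*

*(b) There is $c>0$ such that, for large $n$, every rule satisfies $Q\{W_2(\Pi,\check\Pi)\ge cR\}\ge1/4$ for some member of $\mathcal G$.*

For bounded $k$, we have $R\asymp(nT)^{-1/2}$. With six derivatives and $T=n^3$, a regime covered by SS, the error falls from their $o(n^{-1/2})$ to $n^{-2}$.

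For $k\asymp n^\alpha$ with $1/2\le\alpha<1$, let $d_0=\lfloor1/(1-\alpha)\rfloor+1$ and $s>d_0$. Substitution in (3) shows that the minimax error is $o(n^{-1/2})$ if and only if
$$
T/k^{d_0-2}\to\infty .
$$
Anchors remove this cost.

**Theorem 3.** *(a) Under Assumptions 1–3, if $m\to\infty$ and $T\ge(\log n)^{2s}$, then the local version with $d=s-1$ satisfies*
$$
W_2(\Pi,\widehat\Pi)=O_Q\{(nkT)^{-1/2}+m^{-(s-1)/2}\}.
$$

*(b) Consider any scheme that makes $kT$ draws from distributions of the form (1), even if it chooses each subset, anchor and stiffness using all earlier draws. Every rule satisfies $Q\{W_2(\Pi,\check\Pi)\ge\frac12(nkT)^{-1/2}\}\ge1/4$ for some member of $\mathcal G$. The same holds for $kT$ draws from $\Pi$ itself.*

If the model is infinitely smooth, $k\le n^{1-\epsilon}$, and $T$ grows at most polynomially, then a large $s$ makes the second term in (a) negligible. The two bounds then agree up to a constant. The last theorem allows subsets of any size, including $m=1$, and partitions that depend on the data.

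**Theorem 4.** *There is $C_p$, depending only on $p$, with the following property. Let $n\to\infty$ and $1\le k\le n$, and let $T\ge(\log n)^{C_p}$ grow at most polynomially in $n$. Under Assumptions 4 and 5, the global version satisfies*
$$
W_2(\Pi,\widehat\Pi)=O_Q\{(\log n)^{C_p}(nkT)^{-1/2}\}.
$$
*This rate is optimal up to the logarithmic factor, in the sense of Theorem 3(b).*

In particular, $T\asymp(\log n)^{2C_p+1}$ gives error $o_Q(n^{-1/2})$ for every $k$ and every partition.

## 5 Discussion

The location-scatter assumption is unnecessary for the result of SS, whereas some restriction on $k$ is unavoidable with their sampling step and a moderate number of draws. Random anchors lift that restriction while retaining the powered likelihood and a single round of communication.

Several limitations remain. The lower bounds concern rules that see only draws, and do not constrain methods that transmit likelihood values. Theorem 2(b) is a worst-case statement over $\mathcal G$; for independent data, Proposition 1 proves only its first threshold. The constants can grow rapidly with $p$, and each new anchor requires the sampler to converge again. We have not evaluated Algorithm 1 numerically.

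---

# Supplementary Material

Below, $C$ and $c$ denote positive constants free of $n,k,T,j$, and sample sizes are taken sufficiently large. We write $\nu^U$ for $\nu$ conditioned on $U$. The lemmas are in Section S6.

## S1 Proof of Theorem 1

Taylor's theorem and Assumption 2 give
$$
\nabla G_j(\hat\theta)=H_j(\hat\theta_j-\hat\theta)+O(\xi_j^2/m)=H(\hat\theta_j-\hat\theta)+O(\xi_j^2/m).
$$
The left side averages to zero over $j$, so $\|k^{-1}\sum_j\hat\theta_j-\hat\theta\|\le C/m$.

Let $S=(nH)^{-1}$, and let $\Pi_j^0$ be $\Pi_j$ shifted to have mean zero. For $A\succeq0$ and $B\succ0$,
$$
d_B(A,B)\le\|A^{1/2}-B^{1/2}\|\le\|A-B\|/\lambda_{\min}(B)^{1/2}. \tag{4}
$$
Lemma 2 and (4) imply
$$
\|\mu_j-\hat\theta_j\|^2+W_2^2\{\Pi_j^0,\mathcal N(0,S)\}=W_2^2\{\Pi_j,\mathcal N(\hat\theta_j,S)\}\le C\xi_j^2/(nm). \tag{5}
$$
Hence $\|\bar\mu-\hat\theta\|\le C/m$.

The $W_2$ distance between two laws is at least the $d_B$ distance between their covariances (Gelbrich, 1990). By (5) and the definition of $\bar\Sigma$,
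$$
\frac1k\sum_jd_B^2(\bar\Sigma,\Sigma_j)\le\frac1k\sum_jd_B^2(S,\Sigma_j)\le \frac C{nm}.
$$
The map $\bar\Sigma^{1/2}\Sigma_j^{-1/2}$ moves a draw from $\Pi_j^0$ by the mean squared distance
$$
\|\bar\Sigma^{1/2}-\Sigma_j^{1/2}\|^2\le2d_B^2(\bar\Sigma,\Sigma_j).
$$
This inequality follows from $d_B(A,B)=\min_O\|A^{1/2}-OB^{1/2}\|$ over orthogonal $O$ (Bhatia et al., 2019) and $\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|\le\sqrt2\|X-Y\|$ (Araki and Yamagami, 1981). Convexity of $W_2^2$ under mixing now gives $W_2\{\overline\Pi,\mathcal N(\bar\mu,S)\}\le C/m$. Lemma 2 applied to $\Pi$ proves the first claim.

The fourth moment bound in Lemma 2 and independence give
$$
E\|\hat\mu-\bar\mu\|^2\le C/(nkT),\qquad E\|n\hat S-nE\hat S\|^2\le C/(kT).
$$
By (5) and the Cauchy–Schwarz inequality, $\|n\Sigma_j-nS\|\le C\xi_j/\sqrt m$. Therefore (4) gives $d_B(\hat S,S)=O_Q\{(nkT)^{-1/2}+(nm)^{-1/2}\}$, and the second claim follows. ∎

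## S2 Proof of Theorems 2(a) and 3(a)

Theorem 1 covers the case $kT\le n$ of Theorem 2. We treat the plain and local versions together. Put $\omega=1/(h\sqrt m)$, which equals $\sqrt k$ and $1$, respectively. In both cases the claimed rate is
$$
R_*=\omega^{d-1}(nkT)^{-1/2}+m^{-d/2}.
$$
In the plain case, $T>m$ and $\sqrt mR_*\le2m^{-1/2}$ by (3). In the local case, $\sqrt mR_*\le T^{-1/2}+m^{-1/2}$. Thus in both cases
$$
T\ge\log^2n,\qquad \sqrt m\,R_*(\log m)^d\to0. \tag{6}
$$

**Step 1: the centers.** By Lemma 2, a draw from $\Pi_j$ lies within $Cn^{-1/2}$ of $\hat\theta_j$ with probability at least $3/4$. Hoeffding's inequality gives $\max_j\|c_j-\hat\theta_j\|\le Cn^{-1/2}$ with probability at least $1-ke^{-N/8}\to1$. Condition on such centers from now on. Then $B_j\subset V$, and the $\hat\eta_j$ are independent.

**Step 2: the draws cover $B_j$.** We claim that the marginal density of $\theta_t$ is at least $ch^{-p}$ on $B_j$. In the plain case this follows from Lemma 2.

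In the local case, fix $\theta\in B_j$ and let $F_x=G_j-\|\cdot-x\|^2/2$. The anchors satisfying $\|\nabla F_x(\theta)\|\le n^{-1/2}$ form a ball of radius $n^{-1/2}$ about $\theta-\nabla G_j(\theta)$. This ball lies within $Ch$ of $c_j$, so it has probability at least $c(h\sqrt n)^{-p}$. For such $x$, strong concavity gives
$$
\int_Ve^{n\{F_x(y)-F_x(\theta)\}}dy\le\int_{\mathbb R^p} e^{\sqrt n\|w\|-n\|w\|^2/2}dw\le Cn^{-p/2}.
$$
Let $\pi_j$ be the density of $\Pi_j$. By Lemma 2 and Assumption 3, the same integral over $V^c$ is at most
$$
e^{n\|\theta-x\|^2/2}\,\Pi_j(V^c)/\pi_j(\theta)\le Cn^{-p/2}e^{Cnh^2-n/K}\le Cn^{-p/2}.
$$
So $\Pi_{j,x}$ has density at least $cn^{p/2}$ at $\theta$. Integrating over these anchors proves the claim.

**Step 3: the error of $\hat G$.** Let $P_j$ be the degree-$d$ Taylor polynomial of $G_j$ at $c_j$. Then $\|\nabla(G_j-P_j)\|\le Ch^d$ on $B_j$. Apply Lemma 3 with bounded $\kappa$, and let $\eta_j^*$ be the coefficient vector of $P_j$. By (6), the exponential term in that lemma is $O(h^d)$, so
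$$
\|E\hat\eta_j-\eta_j^*\|\le Ch^d,\qquad E\|\hat\eta_j-E\hat\eta_j\|^2\le C\{(nT)^{-1}+h^{2d}\}. \tag{7}
$$

Write $\zeta=1+\sqrt m\|\theta-\hat\theta\|$. Then $\|\theta-c_j\|\le C\xi_j\zeta/\sqrt m$. For any coefficient vector $e$ and $1\le r\le d$, it follows that
$$
\big\|\nabla_\theta^r\big[h\,e^\top\phi\{(\theta-c_j)/h\}\big]\big\|\le C\|e\|h^{1-r}(\omega\xi_j\zeta)^{d-r}\le C\|e\|m^{(r-1)/2}\omega^{d-1}(\xi_j\zeta)^d. \tag{8}
$$
On $V$ we also have $\|\nabla^r(G_j-P_j)(\theta)\|\le C\|\theta-c_j\|^{d+1-r}$. Combine this with (7), (8), the inequality $\omega^{d-1}h^d\le m^{-d/2}$, and Assumption 2 to obtain
$$
\|\nabla^r(E\hat G-G)(\theta)\|\le Cm^{(r-1)/2}m^{-d/2}\zeta^d,\qquad \theta\in V,\ r=1,2.
$$

Let $Z=\hat G-E\hat G$. Independence, (7) and (8) give, for $1\le r\le d$,
$$
E\|\nabla^rZ(\hat\theta)\|^2\le\frac C{k^2}\sum_jm^{r-1}\omega^{2d-2}\xi_j^{2d}\{(nT)^{-1}+h^{2d}\}\le Cm^{r-1}R_*^2 .
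$$
The polynomial $Z$ equals its degree-$d$ Taylor expansion at $\hat\theta$. Hence the variable $Y=C\{m^{-d/2}+\sum_{r=1}^dm^{(1-r)/2}\|\nabla^rZ(\hat\theta)\|\}$ satisfies $EY^2\le CR_*^2$ and
$$
\|\nabla^r(\hat G-G)(\theta)\|\le Ym^{(r-1)/2}\zeta^d,\qquad\theta\in V,\ r=1,2. \tag{9}
$$

**Step 4: the Wasserstein error.** The center of $U$ is within $C/\sqrt m$ of $\hat\theta$. With $r_0=(\log m)/(2\sqrt m)$, we therefore have $B(\hat\theta,r_0)\subset U\subset B(\hat\theta,3r_0)\subset V$. By (6) and (9), $-\nabla^2\hat G\succeq I/(2K)$ on $U$ with probability tending to one. On that event, Lemma 1(a) gives
$$
W_2(\widehat\Pi,\Pi^U)\le2K\Big(\int\|\nabla(\hat G-G)\|^2d\Pi^U\Big)^{1/2}\le CY,
$$
because $\int\zeta^{2d}d\Pi^U\le C$ by Lemma 2. Finally, Lemmas 1(b) and 2 and Assumption 3 give $W_2(\Pi,\Pi^U)\le Ce^{-c\log^2m}=o(R_*)$. ∎

## S3 Proof of Theorems 2(b) and 3(b)

Let $\mathbf e$ be the first coordinate vector.

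**A shift.** Take $G_j(\theta)=-\|\theta-\beta\mathbf e\|^2/2$ for every $j$, and compare $\beta=0$ with $\beta=(nkT)^{-1/2}$. Both choices are in $\mathcal G$, and their full posteriors are $\beta$ apart. For any anchor and stiffness, Lemma 1(a) bounds the Kullback–Leibler (KL) divergence between the two versions of (1) by $n\beta^2/2$. By the chain rule, the divergence for all $kT$ draws is at most $1/2$, even under adaptive choices. Lemma 1(c) proves Theorem 3(b). Draws from $\Pi$ are included because $\Pi=\Pi_j$ here.

**A perturbation of order $r$.** Fix $3\le r\le s$ and put $t=m^{-1/2}$. Choose $\sigma_j\in\{-1,0,1\}$ with sum zero and with at most one equal to zero. For $0\le\beta\le1/(2r)$, define
$$
G_j^\beta(\theta)=-\frac12\|\theta-\sigma_jt\mathbf e\|^2+\beta|\sigma_j|\int_{\sigma_jt}^{\theta_1}\sin^{r-1}(t-\sigma_jy)\,dy,
$$
where $\theta_1$ is the first coordinate of $\theta$.

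These functions satisfy $I/2\preceq-\nabla^2G_j^\beta\preceq3I/2$ everywhere and have bounded higher derivatives. Their modes are $\sigma_jt\mathbf e$, with $H_j=I$. Since $\|\nabla G^\beta(0)\|\le t^2$, we have $\|\hat\theta\|\le2t^2$ and $\|H-I\|\le Ct$. Thus $\xi_j\le C$. Global strong concavity gives Assumption 3, so the family lies in $\mathcal G$.

Let $w=k^{-1}\sum_j|\sigma_j|\ge2/3$. The identity $\int\partial_1G^\beta d\Pi^\beta=0$ reads
$$
\int\theta_1\,d\Pi^\beta=\frac{\beta w}2\int\{\sin^{r-1}(t-\theta_1)+\sin^{r-1}(t+\theta_1)\}\,d\Pi^\beta .
$$
For all real $y$, we have $|\sin^{r-1}y-y^{r-1}|\le C|y|^{r+1}$ and $(t-y)^{r-1}+(t+y)^{r-1}\ge2t^{r-1}$. The Hessian bounds give $\int|\theta_1|^{r+1}d\Pi^\beta\le Ct^{r+1}$. Since $\Pi^0$ has mean zero, it follows that
$$
W_2(\Pi^0,\Pi^\beta)\ge\beta t^{r-1}/2.
$$

On the other hand, Lemma 1(a) gives
$$
\mathrm{KL}(\Pi_j^0\,\|\,\Pi_j^\beta)\le n\beta^2\int|\theta_1-\sigma_jt|^{2r-2}d\Pi_j^0\le C\beta^2n^{2-r},
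$$
where superscripts now indicate the value of $\beta$. Choose $\beta=c\min\{1,n^{(r-2)/2}(kT)^{-1/2}\}$, so that the total divergence is at most $1/2$. Lemma 1(c) yields the lower bound
$$
c\min\{m^{-(r-1)/2},\ k^{(r-1)/2}(nkT)^{-1/2}\}. \tag{10}
$$
The second entry is the smaller one exactly when $kT>n^{r-2}$.

If $kT\le n$, the shift and (10) with $r=3$ give the two terms of $R$. Otherwise, (10) with $r=d$ and $r=d+1$ gives them. The larger term is at least $R/2$, which proves Theorem 2(b). ∎

## S4 Proof of Theorem 4

Cauchy's estimates bound the first two derivatives of $G_j$ on $\Theta$ by $C\log^2n\le L/2$.

The neighborhood in Assumption 4 contains a product of Bernstein ellipses with some fixed parameter $\varrho>1$. Cauchy's formula in each variable bounds the Chebyshev coefficient of $G_j$ with index $a$ by $2^p\varrho^{-|a|}\log^2n$. The $r$th derivative of the degree-$l$ Chebyshev polynomial is at most $l^{2r}$ on $[-1,1]$. Truncating at total degree $d$ therefore gives a polynomial $P_j$ with
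$$
\|G_j-P_j\|_{C^2(\Theta)}\le e^{-c\log^2n}.
$$

Fix $\theta\in\Theta$ and let $F_x=G_j-L\|\cdot-x\|^2/2$. The anchors with $\|\nabla F_x(\theta)\|\le(L/n)^{1/2}$ form a ball of radius $(nL)^{-1/2}$ inside a fixed bounded set. They have probability at least $c(nL)^{-p/2}$. Since $-\nabla^2F_x\succeq LI/2$, each of them satisfies
$$
\int_\Theta e^{n\{F_x(y)-F_x(\theta)\}}dy\le C(nL)^{-p/2}.
$$
The marginal density of a draw is therefore at least $c$ on $\Theta$.

Apply Lemma 3 with $\kappa=2L$. Its factor $\Lambda$ is at most a power of $\log n$, with exponent depending only on $p$. For large $C_p$, the quantity $\rho+e^{-N/\Lambda}$ is smaller than every power of $1/n$. All subsets use the same basis, so averaging their independent coefficient vectors gives
$$
Y:=\sup_\Theta\{\|\nabla(\hat G-G)\|+\|\nabla^2(\hat G-G)\|\}=O_Q\{(\log n)^{C_p}(nkT)^{-1/2}\}=o_Q(1).
$$

With probability tending to one, both $F=G$ and $F=\hat G$ are $L$-Lipschitz and satisfy $F\le F(\hat\theta)-1/(2K)$ outside $V$. Comparison with the ball of radius $1/(nL)$ about $\hat\theta$ shows that $\Pi$ and $\widehat\Pi$ give $\Theta\setminus V$ mass at most $C(nL)^pe^{-n/(2K)}$. Parts (a) and (b) of Lemma 1, applied on $V$, yield $W_2(\Pi,\widehat\Pi)\le KY+Ce^{-cn}$. This proves the upper bound.

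For optimality, restrict the shift family of Section S3 to $\Theta$. It satisfies Assumptions 4 and 5 for small $\delta$ and large $K$. The KL bound is unchanged, and by Lemma 1(b) the separation changes by $O(e^{-cn})$. ∎

## S5 Proofs of the propositions

**Proof of Proposition 1.** Put $f(x)=x-1-\log x$, so that $f(x)\ge\min\{(x-1)^2,1\}/4$. Define
$$
\Psi=\log\bar y-\frac1k\sum_j\log\bar y_j=\frac1k\sum_jf(\bar y_j/\bar y).
$$
The variables $\sqrt{mv}(\bar y_{2i}-\bar y_{2i-1})$ converge in law to $\mathcal N(0,2)$ as $mv\to\infty$. Each therefore exceeds a small constant in absolute value with probability at least $1-\epsilon/4$. By Markov's inequality, at least half of these $\lfloor k/2\rfloor$ variables do so with probability at least $1-\epsilon/2$. Since $\bar y\to1$ in probability,
$$
\Pr\{\Psi\ge c/(mv)\}\ge1-\epsilon. \tag{11}
$$
By (2), the means of $\Pi$ and $\overline\Pi$ differ by $\sqrt v\,\Psi$. This proves (a).

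The logarithm of a gamma variable is infinitely divisible (Shanbhag and Sreehari, 1977). Hence $S_j=\sqrt v\log\bar y_j$ has the law of the mean of $m$ independent variables from some distribution $P'$. The mean of $P'$ is $O(1/m)$. For $r\ge2$, its $r$th cumulant is
$$
m^{r-1}v^{r/2}(\log\Gamma)^{(r)}(mv)=O(v^{1-r/2}),
$$
so its moments are uniformly bounded.

Couple the two data sets so that the subset means in the normal model equal the $S_j$. Its subset posteriors are then $\mathcal N(S_j,1/n)$, and its full posterior has mean $k^{-1}\sum_jS_j$. Since $E\log X\le0$, the two full posteriors are at least $\sqrt v\,\Psi$ apart.

With $b=nv$, the KL divergence of $\mathcal N(S_j,1/n)$ from the law (2) equals
$$
\log\Gamma(b)-b\log b+be^{1/(2b)}-\tfrac12\log(2\pi e/b)=O(1/b)
$$
by Stirling's formula. Given the $S_j$, the divergence for all the draws is thus at most $CT/(mv)$. Take $v=\max(1,2CT/m)$. Apply Lemma 1(c) conditionally, on the event in (11) with $\epsilon=1/5$. The two probabilities of an error of at least $c/(m\sqrt v)$ sum to at least $2/5$, which proves (b). ∎

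**Proof of Proposition 2.** (a) Consider the subset-$j$ averages of $M$, $\nabla\ell(\theta_0,\cdot)$ and $\nabla^2\ell(\theta_0,\cdot)$. Let $e_j$ be the sum of the norms of their deviations from their expectations. The Marcinkiewicz–Zygmund inequality gives $E(\sqrt me_j)^q\le C$. Hence
$$
\max_je_j=o_P(1),\qquad k^{-1}\sum_j(\sqrt me_j)^{2s}=O_P(1).
$$
For small fixed $\delta$, the first relation gives the derivative and curvature bounds of Assumption 1 on $B(\theta_0,3\delta)$.

Since $\|\nabla G_j(\theta_0)\|\le e_j+C/n$, strong concavity gives a stationary point within $C(e_j+1/n)$ of $\theta_0$. The same holds for $G$, with $\bar e=k^{-1}\sum_je_j$ in place of $e_j$. Thus $\xi_j\le C\{1+\sqrt m(e_j+\bar e)\}$, and Assumptions 1 and 2 follow.

The normalizing constant of $\Pi_j$ is at least $cn^{-p/2}e^{nG_j(\hat\theta_j)}$. In the concave case, $G_j(\theta)\le G_j(\hat\theta_j)-c\|\theta-\hat\theta_j\|$ outside $V$. In the other case, $e^{n\{G_j(\theta)-G_j(\hat\theta_j)\}}\le e^{-n\gamma}\pi(\theta)/\pi(\theta_0)$ outside $V$. Either bound gives Assumption 3 for $\Pi_j$, and the same argument applies to $\Pi$.

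(b) The bound $\max_iM(z_i)=O_P(\log n)$ gives Assumption 4 for all partitions. Cauchy's estimates and the uniform law of large numbers give $G\to E\ell(\cdot,z)$ in $C^2(\Theta)$ in probability. This implies Assumption 5. ∎

## S6 Technical Lemmas

The first lemma collects three standard tools.

**Lemma 1.** *(a) Let $\nu$ have density proportional to $e^{-f}$ on a convex set, with $\nabla^2f\succeq\gamma I$ for some $\gamma>0$. Let $d\nu'\propto e^gd\nu$ be a probability measure, with $g\in C^1$. Then*
$$
\frac\gamma2W_2^2(\nu',\nu)\le\mathrm{KL}(\nu'\,\|\,\nu)\le\frac1{2\gamma}\int\|\nabla g\|^2d\nu'.
$$

*(b) For any $\nu$ with $\nu(U)>0$, if $B(x,r)\subset U\subset B(x,3r)$, then $W_2^2(\nu,\nu^U)\le16\int_{U^c}\|\theta-x\|^2d\nu$.*

*(c) Suppose that two laws for the draws have KL divergence at most $1/2$, and that their full posteriors are at least $2\epsilon$ apart in $W_2$. For any rule, the two probabilities of an error of at least $\epsilon$ sum to at least $1/2$.*

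*Proof.* Part (a) consists of the transportation and logarithmic Sobolev inequalities for strongly log-concave measures (Bobkov and Ledoux, 2000; Otto and Villani, 2000). For (b), leave the mass in $U$ fixed and send the rest to $\nu^U$. A point $\theta\notin U$ moves by at most $4\|\theta-x\|$. Part (c) is Le Cam's argument: the two success events are disjoint, and Pinsker's inequality bounds the total variation distance by $1/2$. ∎

The second lemma is a Laplace approximation that is uniform over subsets.

**Lemma 2.** *Under Assumptions 1–3, let $(\nu,\theta_*,H_*)$ be $(\Pi_j,\hat\theta_j,H_j)$ or $(\Pi,\hat\theta,H)$. On $V$, the density of $\nu$ lies between $cn^{p/2}e^{-Cn\|\theta-\theta_*\|^2}$ and $Cn^{p/2}e^{-cn\|\theta-\theta_*\|^2}$. Moreover,*
$$
\int\|\theta-\theta_*\|^4d\nu\le C/n^2,\qquad W_2[\nu,\mathcal N\{\theta_*,(nH_*)^{-1}\}]\le C/n .
$$

*Proof.* Let $F$ be the corresponding $G_j$ or $G$. On $V$, the difference $F(\theta_*)-F(\theta)$ lies between two constant multiples of $\|\theta-\theta_*\|^2$. Also $B(\theta_*,\delta)\subset V\subset B(\theta_*,3\delta)$ and $\nu(V)\ge1/2$. These facts give the density bounds. Together with Assumption 3, they give the moment bound.

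By Lemma 1(b), conditioning $\nu$ or the Gaussian on $V$ moves it by $O(e^{-cn})$. The log density ratio $g$ of the conditioned laws satisfies $\|\nabla g\|\le Cn\|\theta-\theta_*\|^2$. Lemma 1(a) with $\gamma=n/K$ completes the proof. ∎

The last lemma controls the bias and variance of the fit on one subset.

**Lemma 3.** *Run Steps 2 and 3 of Algorithm 1 with a fixed center $c_j$ and $h\ge n^{-1/2}$. Let $P(\theta)=h\,\eta^{*\top}\phi\{(\theta-c_j)/h\}+\mathrm{const}$ be any polynomial of degree at most $d$. Suppose that, for some $\kappa\ge1$, the marginal density of $\theta_t$ on $B_j$ is at least $1/\{\kappa(2h)^p\}$, and that on $B_j$*
$$
\|\nabla^2G_j\|+L\le\kappa,\qquad\|\nabla P\|\le\kappa,\qquad\|\nabla(G_j-P)\|\le\rho .
$$
*Then, with $\Lambda=(2d\kappa)^{C}$ and $C$ depending only on $p$,*
$$
\|E\hat\eta_j-\eta^*\|\le\Lambda(\rho+e^{-N/\Lambda}),\qquad
(E\|\hat\eta_j-E\hat\eta_j\|^2)^{1/2}\le\Lambda\{(nN)^{-1/2}+\rho+e^{-N/\Lambda}\}.
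$$

*Proof.* The exponent in $\Lambda$ may increase from line to line. We have $|\mathsf L_l|\le\sqrt{2l+1}$, and there are at most $(d+1)^p$ basis functions. Markov's inequality for polynomials therefore bounds $\phi$, $\psi$, $J$, $\nabla^2\phi$ and $1/\tau$ by $\Lambda$ on $[-1,1]^p$.

Legendre's equation gives
$$
\sum_i\partial_i\{(1-u_i^2)\partial_i\phi_a\}=-\lambda_a\phi_a. \tag{12}
$$
Consequently, the uniform average of $J^\top DJ$ over the cube is $I$. The density assumption then gives $\bar A:=EA_t\succeq I/\kappa$. Since $\nabla P=J\eta^*$, we also have $\|\eta^*\|\le\kappa$.

Let $F=G_j-L\|\cdot-x_t\|^2/2$. The residual $\varepsilon_t=b_t-A_t\eta^*$ equals
$$
\varepsilon_t=1_{B_j}J^\top D\nabla(G_j-P)+1_{B_j}\{\psi/(nh)-J^\top D\nabla F\}. \tag{13}
$$
Given $x_t$, the density of $\theta_t$ is proportional to $e^{nF}$. The weight $w_i=1-u_i^2$ vanishes on the two faces of $B_j$ normal to coordinate $i$. Integration by parts and (12) thus show that the second term of (13) has mean zero.

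Let $X_i=E\{1_{B_j}w_i^2(\partial_iF)^2\mid x_t\}$. Another integration by parts, with derivatives taken in $\theta$, gives
$$
X_i=-\frac1nE\{1_{B_j}\partial_i(w_i^2\partial_iF)\mid x_t\}\le\frac\kappa n+\frac4{nh}X_i^{1/2}.
$$
Hence $X_i\le2\kappa/n+16/(nh)^2\le18\kappa/n$. Writing $\|\cdot\|_2$ for the root mean square norm, we conclude from (13) that
$$
\|E\varepsilon_t\|\le\Lambda\rho,\qquad\|\varepsilon_t\|_2\le\Lambda(n^{-1/2}+\rho). \tag{14}
$$

The error $e_t=\eta_t-\eta^*$ satisfies $e_t=(I-\tau A_t)e_{t-1}+\tau\varepsilon_t$, where $(A_t,\varepsilon_t)$ is independent of $e_{t-1}$. Taking expectations and iterating gives
$$
\|Ee_t\|\le\kappa e^{-t\tau/\kappa}+\kappa\|E\varepsilon_1\|.
$$
With (14), this proves the bias bound.

Since $0\preceq\tau A_t\preceq I$, we have $E(I-\tau A_t)^2\preceq(1-\tau/\kappa)I$. Minkowski's inequality gives $\|e_t\|_2\le\{1-\tau/(2\kappa)\}\|e_{t-1}\|_2+\tau\|\varepsilon_t\|_2$, and so
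$$
\|e_t\|_2\le\kappa e^{-t\tau/(2\kappa)}+2\kappa\|\varepsilon_1\|_2. \tag{15}
$$
For $t'\ge t$, the conditional mean of $e_{t'}-Ee_{t'}$ given the first $t$ steps is $(I-\tau\bar A)^{t'-t}(e_t-Ee_t)$. Summing the resulting geometric series of covariances gives
$$
E\|\hat\eta_j-E\hat\eta_j\|^2\le\frac{2\kappa}{\tau N}\max_{N<t\le2N}\|e_t\|_2^2 .
$$
Substituting (14) and (15) proves the variance bound. ∎
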